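\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Auxiliary Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Matching Lower and Upper Bounds for Intersections of Inescapable Ellipsoids in Linear Periodic Systems of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter determines how closely the reachable set of a stable, controllable linear periodic system under bounded disturbances can be enclosed by intersecting $k$ origin-centered periodic ellipsoids, each inescapable on its own. The answer depends on two Floquet quantities: the logarithmic volume contraction $S$ over one period, and the stiffness $\kappa$. Fix $k$ and the order $n\ge2$, and take the period long enough that all multipliers have modulus at most $1/e$. The worst-case squared overestimation factor is then of exact order $\kappa+(S/\ln S)^{1/k}$. The last term is forced by second-order systems with coefficients bounded by one and $\kappa\le5/2$, so no fixed number of ellipsoids is uniformly accurate, even in the plane. The upper bound is attained by an iterative choice of the time-varying parameters of the ellipsoids. For a sufficiently large constant factor, the number of ellipsoids needed in the worst case is of order $\kappa+\ln S$.
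\end{abstract}

\begin{IEEEkeywords}
Invariant ellipsoids, periodic systems, reachable sets, bounded disturbances, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} inescapable set certifies that no bounded disturbance can drive the state of a system beyond it. The certificate is useful only when this set is not much larger than the set of states that can actually be reached. \emph{Inescapable (invariant) ellipsoids} are the most common choice, because each is generated by a single Lyapunov-type equation with a scalar parameter $\alpha$ \cite{Schweppe,Boyd}.

For time-invariant systems, these ellipsoids were used for peak-to-peak synthesis in \cite{Abedor}, minimized in trace in \cite{Nazin}, and optimized through Riccati equations in \cite{Peregudin}. It has been known since \cite{Venkatesh} that the resulting bound can be far above the true peak-to-peak gain. Dogadin and Peregudin \cite{Source} recently treated periodic systems. They let $\alpha$ vary with time, described the whole family of periodic inescapable ellipsoids, and minimized a time-averaged size over it. The distance between the best member of this family and the reachable set was not estimated there.

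Once the best ellipsoid has been found, the next improvement is to intersect several. Kurzhanski and Varaiya \cite{KV} showed that, on a finite horizon, infinitely many suitably chosen functions $\alpha(\cdot)$ recover the reachable set exactly. Practical methods propagate finitely many ellipsoids in parallel and intersect them \cite{Toolbox,Haddad,Liu}. In the plane, every symmetric convex body is within a factor $\sqrt2$ of one ellipse, so one might expect a few well-chosen inescapable ellipses to be always enough.

Related trade-offs have been studied in other models. The cascade method of K\"uhn \cite{Kuhn} exchanges the order of a zonotope against the growth of its overestimation with the horizon. Streaming algorithms \cite{MMO} enclose a growing symmetric convex hull by one growing ellipsoid, with a squared loss logarithmic in the range of scales. We are not aware of earlier matching bounds for intersections of inescapable ellipsoids, or of a proof that the expectation above is false.

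\vspace{0.5\baselineskip}
\textbf{Contributions of this Letter:}
\begin{itemize}
\item For each $k$, non-stiff second-order systems on which any $k$ centered inescapable ellipsoids overestimate by a factor of order $(S/\ln S)^{1/(2k)}$, where $S$ is the logarithmic volume contraction per period. The ellipsoids may be non-periodic or unbounded.
\item A choice of parameters $\alpha_1(\cdot),\dots,\alpha_k(\cdot)$ that attains this order for stable, controllable systems of any fixed order and bounded stiffness $\kappa$, with multipliers of modulus at most $1/e$.
\item Under the same normalization and for arbitrary $\kappa$, the worst-case number of ellipsoids needed for any sufficiently large overestimation factor, up to constants that depend only on the order.
\end{itemize}

\section{Analysis: Intersections of Inescapable Ellipsoids}
We study the system
\begin{equation}\label{System}
\begin{cases}
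\dot x(t)=A(t)x(t)+B(t)w(t),\quad \|w(t)\|\le1,\\
z(t)=C(t)x(t),
\end{cases}
\end{equation}
with $x(t)\in\mathbb R^n$, the Euclidean norm $\|\cdot\|$, and piecewise-continuous $T$-periodic coefficients. Throughout, $A(\cdot)$ is exponentially stable and $(A(\cdot),B(\cdot))$ is controllable. With $\Phi$ the transition matrix, the reachable set
\[
\R(t)=\Big\{\int_{-\infty}^t\Phi(t,s)B(s)w(s)\,ds\;\Big|\;\|w(s)\|\le1\Big\}
\]
is a symmetric convex body.

A family of sets $\K(\cdot)$ is \emph{inescapable} if every trajectory with $x(t_0)\in\K(t_0)$ satisfies $x(t)\in\K(t)$ for all $t\ge t_0$. As in \cite{Source}, a \emph{periodic inescapable ellipsoid} is an inescapable family $\E(t)=\{x\mid x^\top P(t)^{-1}x\le1\}$ with $P(t)=P(t+T)\succ0$. It necessarily contains $\R(t)$. If $\alpha(\cdot)$ is $T$-periodic, piecewise-continuous and bounded below by a positive constant, and $A+\frac\alpha2I$ is exponentially stable, then the periodic solution of
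\begin{equation}\label{Lyapunov}
\dot P=AP+PA^\top+\alpha P+\frac1\alpha BB^\top
\end{equation}
defines such an ellipsoid \cite{Schweppe,Source}, denoted $\E_\alpha(\cdot)$.

\begin{definition}[Overestimation factor]
The number $\gamma_k\ge1$ is the infimum of all $\gamma$ for which some periodic inescapable ellipsoids $\E_1,\dots,\E_k$ satisfy
\[
\E_1(t)\cap\dots\cap\E_k(t)\subseteq\gamma\,\R(t)\quad\text{for all }t.
\]
\end{definition}

For a scalar output we also use the time average
\begin{equation}\label{Size}
\size(\K)=\frac1T\int_0^T\sup_{x\in\K(t)}|C(t)x|^2\,dt.
\end{equation}
For one ellipsoid the integrand equals $CPC^\top$, so \eqref{Size} is the criterion minimized in \cite{Source}.

Let $F=\Phi(T,0)$ be the monodromy matrix, write its spectral radius as $e^{-\mu}$, and put
\[
S=-\ln\det F=-\int_0^T\operatorname{trace}A(t)\,dt,\qquad \kappa=\frac S\mu .
\]
We call $S$ the \emph{contraction} and $\kappa$ the \emph{stiffness}. The stiffness is the sum of the Floquet decay rates divided by the smallest of them, so $\kappa\ge n$. The quantities $\gamma_k$, $S$ and $\kappa$ are unchanged by periodic changes of coordinates and by rescaling of time. Each of $S$ and $\kappa$ limits the achievable accuracy.

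\begin{theorem}\label{Lower}
(I) Let $k\ge1$ and $\gamma\ge2$. The second-order system of Section~\ref{Example} has scalar $w$ and $z$, coefficients of norm at most one, and
\[
\mu\ge1,\qquad\kappa\le\tfrac52,\qquad S\le10\,(168\gamma^2)^k\ln(33\gamma).
\]
It satisfies $|C(t)x|\le2$ for all $x\in\R(t)$. Let
\begin{equation}\label{Quadric}
\E_i(t)=\{x\mid x^\top G_i(t)x\le1\},\qquad G_i(t)\succeq0,
\end{equation}
$i=1,\dots,k$, be any families that are inescapable on $[0,T]$. Then, on a set of times of measure at least $2^{-k}T/10$, their intersection contains a state with $C(t)x=\gamma$. In particular,
\[
\gamma_k\ge\frac\gamma2,\qquad
\size\Big(\bigcap_{i=1}^k\E_i\Big)\ge\frac{\gamma^2}{40\cdot2^k}\,\size(\R).
\]
(II) Let $A=-\operatorname{diag}(1,\delta)$ with $0<\delta\le1$, and $B=I$. For every period $T$ we have $\kappa=1+1/\delta$ and $\gamma_k^2\ge1/(6k\delta)$.
\end{theorem}

Part (II) extends to $k$ ellipsoids the familiar loss of accuracy on widely separated time scales (cf.\ \cite{Venkatesh}). Part (I) is the main lower bound, and it holds although the two Floquet decay rates are comparable. The matrices $G_i$ need not be periodic, continuous or invertible. The bound therefore covers longer periods, strips, and finite-horizon solutions of \eqref{Lyapunov} with arbitrary $\alpha(\cdot)$ and $P(0)\succ0$. All proofs are collected in the Appendix.

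\section{Design: Choosing the Time-Varying Parameters}
We now construct parameters whose ellipsoids match Theorem~\ref{Lower}. In this section we assume $\mu\ge1$. This can be arranged by regarding $\lceil1/\mu\rceil T$ as the period, which preserves $\kappa$ and increases $S$ by at most $\kappa$.

The construction reduces accuracy at all times and in all directions to finitely many tests. Each new ellipsoid then passes most of the tests assigned to it.

\subsection{Test Intervals}
In the coordinates $\xi=\Phi(0,t)x$ the dynamics are $\dot\xi=b(t)w$, where $b(t)=\Phi(0,t)B(t)$. The reachable sets $Z(t)=\Phi(0,t)\R(t)$ grow with $t$. Let $|\cdot|_t$ be the norm with unit ball $Z(t)$. For $s\le t$ and $d=1,\dots,n$, the number
\[
\sigma_d(s,t)=\max_{\dim V=d}\ \min_{\xi\in V\setminus\{0\}}\frac{|\xi|_s}{|\xi|_t}
\]
measures the growth of $Z$ over $[s,t]$ in its $d$ fastest directions. Fix the constants
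\[
\nu=3\cdot8^n,\qquad M_d=(5\nu)^{n+1-d}.
\]

For each $d$, partition $[0,T]$ as follows. The first endpoint is $0$. After an endpoint $\tau<T$, the next is the first $t\in(\tau,T]$ with $\sigma_d(\tau,t)=M_d$, or $T$ if there is no such $t$. Extend the partition periodically. Its intervals are the \emph{test intervals of level $d$}. Intervals of different levels are counted separately.

\subsection{A Parameter Adapted to Given Times}\label{Adapted}
Choose increasing \emph{cuts} $\tau_i$, $i\in\mathbb Z$, with $\tau_{i+q}=\tau_i+T$, and a rate $\varepsilon\in(0,1]$ with $\varepsilon q<\mu$. Choose also a periodic set of \emph{marked times}, at most $L\ge1$ of them in each block $(\tau_{i-1},\tau_i]$. Put $\varphi_t(s)=\max_{\|w\|\le1}|b(s)w|_t$. For $s\in(\tau_{i-1},\tau_i]$, define
\begin{equation}\label{Alpha}
\begin{aligned}
p(s)&=p_i+\frac1{3n}\Big(\varphi_{\tau_i}(s)+\frac1L\sum_{\text{marked }t\in[s,\tau_i]}\varphi_t(s)\Big),\\
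\alpha(s)&=\frac{(e^\varepsilon-1)\,p(s)}{1+(e^\varepsilon-1)\int_{\tau_{i-1}}^sp(s')\,ds'},
\end{aligned}
\end{equation}
where the constant $p_i$ makes $p$ integrate to one over the block. Lemma~\ref{Weights} shows that $p_i>0$ and that $\E_\alpha$ is well defined.

Each block magnifies everything that the ellipsoid has accumulated before it. We bound this effect by the convex body
\begin{equation}\label{Hull}
H_i=\conv\bigcup_{j\le i}e^{\varepsilon(i-j)}Z(\tau_j).
\end{equation}
A test interval $[\tau_i,\tau']$ that starts at a cut is \emph{passed} if
\begin{equation}\label{Pass}
H_i\cap Z(\tau')\subseteq\nu Z(\tau_i).
\end{equation}
In words, the magnification has spared the directions in which the reachable set is about to grow.

\subsection{Iterative Selection of the Parameters}
Fix $\Gamma\ge e$ and an integer $k_0\ge1$, and set
\begin{equation}\label{Count}
k=\lceil\kappa/\Gamma\rceil-1+k_0 .
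\end{equation}

\begin{algorithm}[H]
\caption{Selection of $\alpha_1,\dots,\alpha_k$}\label{Algo}
\begin{algorithmic}[1]
\State Let $\mathcal L$ be the list of all test intervals in $[0,T]$.
\State Select $\min\{|\mathcal L|,\lfloor6n\Gamma\mu\rfloor\}$ intervals from $\mathcal L$. Use their left endpoints, repeated periodically, as both cuts and marked times.
\State Output \eqref{Alpha} with $L=1$ and $\varepsilon=1/(7n^2\Gamma)$. Delete from $\mathcal L$ the selected intervals that satisfy \eqref{Pass}.
\State Run steps 2--3 a total of $k-1$ times (not at all if $k=1$), stopping early if $\mathcal L$ becomes empty.
\State Mark $0$ and the left endpoints of the intervals still in $\mathcal L$, repeated periodically. Let $m$ be the number of marked times per period.
\State Put $\beta=\min\{\mu,\ln\Gamma\}/(2n+2)$ and $q=\lceil\beta\rceil$. Choose $q$ cuts per period with at most $L=\lceil m/q\rceil$ marked times in each block. Output \eqref{Alpha} with $\varepsilon=\beta/q$.
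\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Upper}
Let $\mu\ge1$, $\Gamma\ge e$ and $\Gamma^{k_0}\ln\Gamma\ge S$, and let $k$ be given by \eqref{Count}. Algorithm~\ref{Algo} returns at most $k$ positive $T$-periodic parameters, and for all $t$,
\[
\bigcap_i\E_{\alpha_i}(t)\subseteq c_n\sqrt\Gamma\,\R(t),\qquad c_n=61n^2\nu^2(5\nu)^{n^2}.
\]
\end{theorem}

The constant $c_n$ is large, but it does not depend on $k$, the period, the coefficients, or the number of disturbances. The algorithm uses the exact reachable sets. Its purpose is to establish what the family \eqref{Lyapunov} can achieve, and we make no claim about its computational cost.

\subsection{Worst-Case Accuracy}
Theorems~\ref{Lower} and~\ref{Upper} combine into the following law.

\begin{theorem}\label{Law}
Let $n\ge2$ and $n+1\le\bar\kappa\le\bar S$. Let $\bar\gamma_k$ be the supremum of $\gamma_k$ over all systems \eqref{System} of order $n$ with $\mu\ge1$, $\kappa\le\bar\kappa$ and $S\le\bar S$.

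(I) For every $k\ge1$, with $X=(\bar S/\ln\bar S)^{1/k}$,
\[
\max\Big\{\frac{\bar\kappa}{6nk},\,\frac{X}{2400n}\Big\}\le\bar\gamma_k^2\le c_n^2\,(\bar\kappa+2X).
\]

(II) For every $\gamma\ge c_n^2$, the least $k$ with $\bar\gamma_k\le\gamma$ equals
\[
1+\frac{\bar\kappa}{\gamma^2}+\frac{\ln\bar S}{\ln\gamma}
\]
up to positive factors that depend only on $n$.
\end{theorem}

The restriction $\bar\kappa\le\bar S$ costs nothing, since $\mu\ge1$ implies $\kappa\le S$. For bounded stiffness, the two sides of (I) agree up to a factor that is independent of both $\bar S$ and $k$.

The results also apply to the time average \eqref{Size}. An inclusion $\K\subseteq\gamma\R$ gives $\size(\K)\le\gamma^2\size(\R)$, and Theorem~\ref{Lower}(I) bounds the size from below. Hence, for fixed $k$ and second-order systems with $\mu\ge1$ and $\kappa\le3$, the best ratio $\size(\bigcap_i\E_i)/\size(\R)$ has worst-case order $(\bar S/\ln\bar S)^{1/k}$. For the size-optimal ellipsoid of \cite{Source}, this order is $\bar S/\ln\bar S$.

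\section{Example}\label{Example}
This section defines the system of Theorem~\ref{Lower}(I). Given $k\ge1$ and $\gamma\ge2$, put
\[
N_j=(168\gamma^2)^j\ln(33\gamma),\qquad j=0,\dots,k.
\]
Define words in the letters $0,\dots,k$ by concatenation:
\[
W_0=(0),\qquad W_j=(j)\,W_0W_1\cdots W_{j-1}.
\]
For instance, $W_3=(3,0,1,0,2,0,1,0)$. The word $W_k$ has $2^k$ letters. One period consists of one \emph{stage} for each of them, in order. Every stage lasts $5N_k$, so $T=5\cdot2^kN_k$.

Successive stages use, alternately, the orthonormal frames
\[
(f_1,f_2)=(e_1,e_2),\quad (f_1,f_2)=\Big(\frac{e_1+e_2}{\sqrt2},\frac{e_1-e_2}{\sqrt2}\Big).
\]
Let $v=f_2$ during the first three fifths of a stage and $v=f_1$ during the rest. In a stage with letter $j$, set
\[
A=-\omega vv^\top,\quad B=\omega v,\quad C=v^\top,\quad \omega=N_j/N_k .
\]

Write $N=N_j$, let $(x_1,x_2)$ be the coordinates in the frame of the stage, and let the \emph{local time} $s$ be $\omega$ times the time elapsed in the stage. With primes denoting $d/ds$,
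\begin{equation}\label{Stage}
\begin{aligned}
x_1'&=0,&x_2'&=-x_2+w,&&0\le s<3N,\\
x_1'&=-x_1+w,&x_2'&=0,&&3N\le s<5N.
\end{aligned}
\end{equation}
Each stage drives and measures both coordinates, so the system is controllable and observable.

The idea is as follows. An ellipse that stays narrow along $x_1$ in the second phase must lengthen exponentially along the idle coordinate $x_2$. The change of frame and the first phase of the next stage turn this long direction onto the new $x_1$-axis. The ellipse is then useless until its excess length has decayed. A long stage either disables one ellipse for a long time or several for a shorter time. The subwords $W_0,\dots,W_{j-1}$ that follow it exploit each of these cases.

The system does have simple accurate enclosures. Let $s_i$ be the local time for which $x_i$ has been driven in the current stage. The rectangles $|x_i|\le1+e^{-s_i}$, $i=1,2$, form an inescapable family and certify $|z|\le2$ (see the Appendix). Each rectangle is an intersection of two strips, but the strips are not separately inescapable across a change of frame. The loss in Theorem~\ref{Lower}(I) thus comes from requiring every member of the intersection to be inescapable.

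\section{Conclusion}
We have quantified how much the periodic ellipsoids of \cite{Source} can be improved by intersection. For a fixed order $n\ge2$, bounded stiffness and $\mu\ge1$, using $k$ ellipsoids replaces the worst-case overestimation of the best single ellipsoid by its $k$th root, up to constants. No choice of time-varying parameters does better. The true dependence of the constants on $n$, and an efficient method with the guarantee of Theorem~\ref{Upper}, remain open.

\appendix
For a given $\gamma$, call a planar set of the form \eqref{Quadric} \emph{thin} if it does not contain $(\gamma,0)$, that is, if the entry $G_{11}$ of its matrix exceeds $\gamma^{-2}$.

\begin{lemma}\label{Thin}
Let $\delta\ge0$, and let $\E(s)$ be a family of the form \eqref{Quadric} that is inescapable on $[s_0,s_1]$ for
\[
x_1'=-x_1+w,\qquad x_2'=-\delta x_2,\qquad|w|\le1.
\]
Suppose $\E(s_0)$ contains a point with $x_2=u>0$, and $\E$ is thin on a subset of $[s_0+1,s_1]$ of measure $m>0$. Then at some time $s$ of this subset, $\E(s)$ contains a point with
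\[
x_2\ge u\exp\Big(\frac m{6\gamma^2}-\delta(s-s_0)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{Thin}]
Inescapability with $w=0$ shows that $e^{-2s}G_{11}(s)$ is nonincreasing, so the set of thin times is always measurable.

Let $\E(s)$ be thin and $y\in\E(s-1)$. The inputs $w\equiv\pm1$ show that $\E(s)$ contains both points $(y_1/e\pm a,\bar y_2)$, where $a=1-1/e$ and $\bar y_2=e^{-\delta}y_2$. Write the quadratic form of $\E(s)$ as $G_{11}(x_1+\lambda x_2)^2+hx_2^2$ with $h\ge0$. Averaging it over the two points gives $G_{11}a^2+h\bar y_2^2\le1$. Since $a^2>1/3$,
\[
h\bar y_2^2\le1-a^2/\gamma^2\le e^{-1/(3\gamma^2)}.
\]
Hence $\E(s)$ contains the point with $x_2=e^{1/(6\gamma^2)}\bar y_2$ and $x_1=-\lambda x_2$.

The number of points of the given subset in $\vartheta+\mathbb Z$ has mean $m$ over $\vartheta\in[0,1)$. The subset therefore contains at least $m$ times that are at least one unit apart. Apply the previous step at each of them, and use $w=0$ in between.
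\end{proof}

\begin{proof}[Proof of Theorem \ref{Lower}]
(I) We use the local times and coordinates of \eqref{Stage}. In every stage, $e^N\ge33\gamma$.

\emph{Step 1: parameters of the system.} Let $\Lambda_j$ be the sum of $N$ over the letters of $W_0W_1\cdots W_j$. Then $\Lambda_0=N_0$ and $\Lambda_j=N_j+2\Lambda_{j-1}$, so by induction
\begin{equation}\label{Total}
\Lambda_j\le2N_j .
\end{equation}
The transition matrix of a stage has norm $e^{-2N}$ and determinant $e^{-5N}$. If $\Sigma$ is the sum of $N$ over $W_k$, then $\mu\ge2\Sigma\ge1$ and $S=5\Sigma\le10N_k$. This gives the stated bounds on $\mu$, $\kappa$ and $S$.

Within a stage, the rectangles $|x_i|\le1+e^{-s_i}$ are inescapable by \eqref{Stage}. The last of them lies in the disc of radius $\sqrt2(1+e^{-2N})<2$, which lies in the first rectangle of the next stage. The whole family is thus inescapable. It consists of closed sets containing the origin, so it contains $\R(t)$, and $|C(t)x|\le2$ there.

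\emph{Step 2: a consequence of thinness.} For $s\in[3N,5N]$ the points $(0,\pm\frac12)$ can be reached from the origin within the stage, so they belong to every $\E_i(s)$. If $x\in\E_i(s)$, a convex combination of $x$ and one of these points equals $(x_1/(2|x_2|+1),0)$. Therefore, if $\E_i(s)$ is thin,
\begin{equation}\label{Cone}
|x_1|\le\gamma\,(2|x_2|+1)\quad\text{for all }x\in\E_i(s).
\end{equation}

\emph{Step 3: thinness creates a distant point.} Call $[3N+1,4N+1]$ the \emph{window} of a stage. Call a point \emph{axial of length $U$} if one of its coordinates has modulus $U$ and the other has modulus at most $U/3$.

Suppose $\E_i$ is thin on a subset of the window of measure $m>0$. Apply Lemma~\ref{Thin} with $\delta=0$, $s_0=3N$ and $u=\frac12$. At some thin time $s\le4N+1$ we obtain $x\in\E_i(s)$ with $x_2\ge\frac12e^{m/(6\gamma^2)}$. By \eqref{Cone}, $|x_1|\le4\gamma x_2$. Continue with $w=0$ and note that $4\gamma e^{1-N}\le4e/33<1/3$. At the end of the stage, $\E_i$ thus contains an axial point of length at least $\frac12e^{m/(6\gamma^2)}$.

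\emph{Step 4: a distant point prevents thinness.} Suppose $\E_i$ contains an axial point of length $U$ at the end of a stage. In the frame of the next stage, the moduli of its coordinates are at least $U/3$ and differ by a factor of at most $2$. Let $N$ refer to this next stage and take $w=0$. For all $s\in[3N,5N]$,
\begin{align*}
|x_1|&\ge e^{-2N}U/3\ge e^{-3N}U,\\
|x_2|&\le2e^{-N}|x_1|\le|x_1|/(4\gamma).
\end{align*}
At the end of the stage the point is again axial, of length at least $e^{-3N}U$. Moreover, if $e^{-3N}U>2\gamma$, then $\gamma(2|x_2|+1)\le|x_1|/2+\gamma<|x_1|$. By \eqref{Cone}, $\E_i$ is then not thin anywhere in the window.

\emph{Step 5: induction over the words.} Consider a run of consecutive stages that spells $W_j$. Call $\E_i$ \emph{active} in the run if it is thin at some time in one of its windows. We claim that if at most $j$ families are active, then on at least half of some window of the run no family is thin.

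For $j=0$ this is clear. For $j\ge1$, let $m_1\ge\dots\ge m_j$ be the measures of the thin times of the active families in the first window, padded with zeros if necessary. This window has length $N_j$, so we are done if $\sum_dm_d\le N_j/2$. Otherwise, for some $d\in\{1,\dots,j\}$,
\[
m_d>2^{-d-1}N_j=\tfrac12(84\gamma^2)^dN_{j-d}\ge42\gamma^2N_{j-d}.
\]
By Step 3, at the end of the first stage $d$ of the active families contain axial points of length $U\ge\frac12e^{7N_{j-d}}$. The next stages spell $W_0W_1\cdots W_{j-d}$, and \eqref{Total} gives
\[
e^{-3\Lambda_{j-d}}U\ge\tfrac12e^{N_{j-d}}>2\gamma .
\]
By repeated use of Step 4, these $d$ families are not thin in any window of those stages. At most $j-d$ families are therefore active in the run $W_{j-d}$ at their end, and the induction hypothesis proves the claim.

Apply the claim to $W_k$. Half of a window lasts $N_k/2=2^{-k}T/10$ in the original time. When no family is thin, all of them contain $\gamma f_1$, and $C=f_1^\top$ in the window. Together with Step 1, this proves (I).

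(II) Here $\mu=\delta T$ and $S=(1+\delta)T$, which gives $\kappa$. Also $|x_1|\le1$ on $\R$. Let $\gamma>\gamma_k$. Then there are $k$ periodic inescapable ellipses of which at least one is thin at every time. One of them, $\E$, is thin on a fraction at least $1/k$ of each period.

Let $u$ be the maximum of $x_2$ on $\E(0)$, and let $r$ be a large integer. Set the second disturbance to zero, apply Lemma~\ref{Thin} on $[0,rT]$, and continue with $w=0$ until time $rT$. Since $\E(rT)=\E(0)$, we obtain $(rT/k-1)/(6\gamma^2)\le\delta rT$. Now let $r\to\infty$ and $\gamma\to\gamma_k$.
\end{proof}

The upper bound is proved in the coordinates $\xi$. The support function of $Z(t)$ is
\[
h_t(\ell)=\int_{-\infty}^t\|b(s)^\top\ell\|\,ds .
\]
It is a norm, dual to $|\cdot|_t$, and it is continuous and nondecreasing in $t$. Hence $\sigma_d(s,t)$ is continuous, equals $1$ for $s=t$, and does not decrease when $[s,t]$ is enlarged. From $b(t-T)=Fb(t)$ we get
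\begin{equation}\label{Shift}
Z(t-T)=FZ(t),\qquad\vol Z(T)=e^S\vol Z(0).
\end{equation}
In particular, $\sigma_d(s,t)$ and $\varphi_t(s)$ are unchanged when both times are shifted by $T$. Since $\varepsilon q<\mu$, the terms of \eqref{Hull} shrink to the origin as $j\to-\infty$. Thus $H_i$ is a convex body, and $H_{i-q}=FH_i$. We write $\tilde\E(t)=\Phi(0,t)\E(t)$. Inescapability with $w=0$ makes $\tilde\E(t)$ nondecreasing in $t$.

The next lemma is classical, part (a) being a weak form of an inequality of Rogers and Shephard \cite{RS}. We include the short proof.

\begin{lemma}\label{Volumes}
Let $Y,Y'\subset\mathbb R^n$ be symmetric convex bodies.

(a) $\vol(Y+Y')\vol(Y\cap Y')\le4^n\vol Y\vol Y'$.

(b) If $Y'$ contains $Y$ and a point $\xi$ whose norm with unit ball $Y$ is at least $\lambda$, then $\vol Y'\ge2^{-n}\lambda\vol Y$.
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{Volumes}]
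(a) The integral of $\vol(2Y\cap(\zeta-2Y'))$ over $\zeta\in\mathbb R^n$ equals the right-hand side. If $\zeta=y+y'$ with $y\in Y$ and $y'\in Y'$, the set in the integrand contains $y+(Y\cap Y')$.

(b) Chords of $Y$ parallel to $\xi$ have length at most $2\|\xi\|/\lambda$. The corresponding chords of $Y+[-\xi,\xi]$ have length at least $2\|\xi\|$. So $\vol(Y+[-\xi,\xi])\ge\lambda\vol Y$, and this sum lies in $2Y'$.
\end{proof}

\begin{lemma}\label{Tests}
Each level has at most $S+1$ test intervals per period. Let $g>0$, and let $K(t)$ be a nondecreasing family of sets with $K(\tau)\subseteq gZ(\tau)$ for $\tau\in T\mathbb Z$. Suppose that every test interval $[\tau,\tau']$ satisfies
\begin{equation}\label{Certified}
|\xi|_\tau\le\nu\max\{g,|\xi|_{\tau'}\}\quad\text{for all }\xi\in K(\tau).
\end{equation}
Then $K(t)\subseteq\nu^2M_1^n\,g\,Z(t)$ for all $t$.
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{Tests}]
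If a test interval $[\tau,\tau']$ of level $d$ has $\tau'\notin T\mathbb Z$, then $\sigma_d(\tau,\tau')=M_d\ge2^ne$. Lemma~\ref{Volumes}(b) gives $\vol Z(\tau')\ge e\vol Z(\tau)$, and the count follows from \eqref{Shift}. Note also that $\sigma_d\le M_d$ on every subinterval of a test interval of level $d$.

We prove, for $d=n,n-1,\dots,1$, that every test interval $[\tau,\tau']$ of level $d$ satisfies
\begin{equation}\label{Descent}
|\xi|_\tau\le\nu^2M_1^{n-d}g\quad\text{for all }\xi\in K(\tau).
\end{equation}
We may assume $|\xi|_\tau>\nu g$, so that $|\xi|_\tau\le\nu|\xi|_{\tau'}$ by \eqref{Certified}. If $\tau'\in T\mathbb Z$, then $\xi\in K(\tau')\subseteq gZ(\tau')$ and \eqref{Descent} follows.

Otherwise there is a $d$-dimensional subspace $V$ with $|v|_{\tau'}\le|v|_\tau/M_d$ for all $v\in V$. The vector $\eta=\xi/|\xi|_\tau$ has $|\eta|_{\tau'}\ge1/\nu>1/M_d$, so $\eta\notin V$. This is impossible for $d=n$, which settles that case.

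For $d<n$, let $\tau''$ be the first endpoint of level $d+1$ strictly after $\tau$. Suppose that $|\eta|_{\tau''}<1/M_d$. Then $\tau''>\tau'$. Take any $y=v+\lambda\eta$ with $v\in V$ and $|y|_\tau=1$. We have $|v|_\tau\le1+|\lambda|$, and hence
\[
\frac{|\lambda|}\nu\le|y|_{\tau'}+|v|_{\tau'}\le1+\frac{1+|\lambda|}{M_d}.
\]
As $M_d\ge5\nu$, this gives $|\lambda|\le2\nu$. Consequently,
\[
|y|_{\tau''}\le\frac{1+2|\lambda|}{M_d}\le\frac{1+4\nu}{M_d}<\frac1{M_{d+1}}.
\]
Thus $\sigma_{d+1}(\tau,\tau'')>M_{d+1}$, although $[\tau,\tau'']$ lies in one test interval of level $d+1$. This contradiction shows that $|\xi|_\tau\le M_1|\xi|_{\tau''}$. Since $\xi\in K(\tau'')$, the bound \eqref{Descent} for $d+1$ implies it for $d$.

Finally, let $\xi\in K(t)$, and let $\tau\ge t$ be the first endpoint of level $1$. Then $|\xi|_t\le M_1|\xi|_\tau$ and $\xi\in K(\tau)$, so \eqref{Descent} completes the proof.
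\end{proof}

The weights in \eqref{Alpha} are estimated with an Auerbach basis, a device borrowed from $\ell_1$ sampling (cf.\ \cite{Dasgupta}).

\begin{lemma}\label{Weights}
In the setting of Section~\ref{Adapted}, the parameter \eqref{Alpha} defines a periodic inescapable ellipsoid. For every marked time $t\in(\tau_{i-1},\tau_i]$,
\[
\tilde\E_\alpha(t)\subseteq5\sqrt{n/\varepsilon}\;\conv\big(\sqrt L\,Z(t)\cup H_{i-1}\big).
\]
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{Weights}]
Choose $\ell_1,\dots,\ell_n$ in the unit ball of $h_t$ with the largest possible determinant. By Cramer's rule, every $\ell$ in this ball has coordinates of modulus at most one in this basis. By duality,
\[
\varphi_t(s)=\max_{h_t(\ell)\le1}\|b(s)^\top\ell\|\le\sum_{j=1}^n\|b(s)^\top\ell_j\|.
\]
Thus $\int_{-\infty}^t\varphi_t\le n$. The second term of $p$ therefore integrates to at most $2/3$ over a block, and $p_i>0$.

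Define $\rho$ by $\rho(\tau_i)=e^{\varepsilon i}$ and $\dot\rho=e^{\varepsilon i}(1-e^{-\varepsilon})p$ on block $i$. Then $\alpha=\dot\rho/\rho$ and $\int_0^T\alpha=\varepsilon q<\mu$, so $A+\frac\alpha2I$ is exponentially stable. Solving \eqref{Lyapunov} shows that the squared support function of $\tilde\E_\alpha(t)$ is
\[
J(\ell)=\rho(t)\int_{-\infty}^t\frac{\|b(s)^\top\ell\|^2}{\dot\rho(s)}\,ds .
\]

Fix $\ell$ and write $a_j=h_{\tau_j}(\ell)$. On block $j$ we have $\|b^\top\ell\|\le a_j\varphi_{\tau_j}\le3na_jp$, so
\[
\int_{\tau_{j-1}}^{\tau_j}\frac{\|b^\top\ell\|^2}p\,ds\le3na_j(a_j-a_{j-1})\le3n(a_j^2-a_{j-1}^2).
\]
On $(\tau_{i-1},t]$ we have $\|b^\top\ell\|\le3nLh_t(\ell)p$, so the integral over this part is at most $3nLh_t(\ell)^2$. Since $\rho(t)\le e^{\varepsilon i}$,
\begin{align*}
J(\ell)&\le\frac{3n}{1-e^{-\varepsilon}}\big(Lh_t(\ell)^2+e^\varepsilon D\big),\\
D&=\sum_{d\ge0}e^{\varepsilon d}\big(a_{i-1-d}^2-a_{i-2-d}^2\big).
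\end{align*}
Let $\bar a$ be the support function of $H_{i-1}$ at $\ell$. Then $a_{i-1-d}\le e^{-\varepsilon d}\bar a$, and summation by parts gives
\[
D=a_{i-1}^2+(1-e^{-\varepsilon})\sum_{d\ge1}e^{\varepsilon d}a_{i-1-d}^2\le(1+e^{-\varepsilon})\bar a^2 .
\]
For $\varepsilon\le1$ we have $1-e^{-\varepsilon}\ge3\varepsilon/5$ and $2+e^\varepsilon\le5$. Therefore $J(\ell)\le(25n/\varepsilon)\max\{Lh_t(\ell)^2,\bar a^2\}$, as claimed.
\end{proof}

\begin{lemma}\label{Failures}
In the setting of Section~\ref{Adapted}, among the test intervals that start at a cut, at most $n^2\varepsilon q$ per period violate \eqref{Pass}.
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{Failures}]
The sequence $\Psi_i=\ln(\vol H_i/\vol Z(\tau_i))$ is $q$-periodic, and the set of violating intervals is $T$-periodic. Fix a level that has violating intervals, and let $\tau_i<\tau_j$ be the left endpoints of two consecutive ones. The first ends no later than $\tau_j$. So $H_i\cap Z(\tau_j)$ contains $Z(\tau_i)$ and a point outside $\nu Z(\tau_i)$. By Lemma~\ref{Volumes}(b),
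\[
\vol\big(H_i\cap Z(\tau_j)\big)\ge2^{-n}\nu\vol Z(\tau_i).
\]
By \eqref{Hull}, $H_j\subseteq e^{\varepsilon(j-i)}(H_i+Z(\tau_j))$. Lemma~\ref{Volumes}(a) now yields
\[
\Psi_j-\Psi_i\le n\varepsilon(j-i)+\ln(8^n/\nu)\le n\varepsilon(j-i)-1.
\]
Summing over one period shows that this level has at most $n\varepsilon q$ violating intervals per period. There are $n$ levels.
\end{proof}

\begin{lemma}\label{Decay}
If $0<\beta\le\mu/(2n)$, then for all $t$ and all integers $r\ge0$,
\[
Z(t-rT)\subseteq2n\,e^{\beta(n-r)}Z(t).
\]
\end{lemma}

\begin{proof}[Proof of Auxiliary Lemma \ref{Decay}]
Let $|\cdot|$ be the operator norm induced by $|\cdot|_t$. By \eqref{Shift}, $|F|\le1$, and we must bound $|F^r|$. Put $j=\lceil2\ln(2n)/\mu\rceil$. The spectral radius of $F^j$ is $\lambda=e^{-\mu j}\le(2n)^{-2}$. The Cayley--Hamilton theorem for $F^j$ gives
\[
|F^{nj}|\le(1+\lambda)^n-1\le2n\lambda\le\sqrt\lambda\le e^{-\beta nj}.
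\]
Hence $|F^r|\le e^{\beta nj-\beta r}$. It remains to note that $\beta nj\le\beta n+\ln(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Upper}]
Put $g=61n^2\sqrt\Gamma$ and $K(t)=\bigcap_i\tilde\E_{\alpha_i}(t)$. Since $\nu^2M_1^ng=c_n\sqrt\Gamma$, it suffices to verify the hypotheses of Lemma~\ref{Tests}.

\emph{Deleted intervals.} In steps 2--3 we have $q\le6n\Gamma\mu$, so $\varepsilon q<\mu$. Since $L=1$ and $H_{i-1}\cup Z(\tau_i)\subseteq H_i$, Lemma~\ref{Weights} gives
\[
\tilde\E_\alpha(\tau_i)\subseteq5\sqrt{7n^3\Gamma}\,H_i\subseteq gH_i .
\]
Let $[\tau_i,\tau']$ be a deleted interval or a periodic shift of one, and let $\xi\in K(\tau_i)$. Then $\xi/\max\{g,|\xi|_{\tau'}\}$ lies in $H_i\cap Z(\tau')$, so \eqref{Pass} implies \eqref{Certified}.

\emph{Length of the list.} Initially $|\mathcal L|\le n(S+1)\le2nS=2n\kappa\mu$. Write $m^*=\lfloor6n\Gamma\mu\rfloor\ge5n\Gamma\mu$. By Lemma~\ref{Failures}, a round leaves at most a fraction $1/(7\Gamma)$ of the selected intervals in the list. A round with $|\mathcal L|>m^*$ thus deletes at least $2n\Gamma\mu$ intervals, and after $\lceil\kappa/\Gamma\rceil-1$ rounds we have $|\mathcal L|\le m^*$. Each of the remaining $k_0-1$ rounds selects the whole list and divides its length by at least $\Gamma$. At the end,
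\[
|\mathcal L|\le\min\{m^*,\,2nS\Gamma^{1-k_0}\}\le6n\Gamma\theta,
\]
where $\theta=\min\{\mu,\ln\Gamma\}\ge1$. Hence $m\le7n\Gamma\theta$ in step 5.

\emph{The last ellipsoid.} In step 6, $\varepsilon\le1$ and $\varepsilon q=\beta=\theta/(2n+2)\le\mu/(2n)$. Furthermore,
\[
1/\varepsilon\le1+1/\beta\le5n,\qquad L\le1+m/\beta\le29n^2\Gamma .
\]
Let $t\in(\tau_{i-1},\tau_i]$ be marked. For $d\ge0$ and $r=\lfloor d/q\rfloor$, Lemma~\ref{Decay} gives
\begin{align*}
e^{\varepsilon d}Z(\tau_{i-1-d})&\subseteq e^{\beta(r+1)}Z(t-rT)\\
&\subseteq2n\,e^{\beta(n+1)}Z(t)\subseteq2n\sqrt\Gamma\,Z(t).
\end{align*}
So $H_{i-1}\subseteq2n\sqrt\Gamma\,Z(t)$, and by Lemma~\ref{Weights},
\[
K(t)\subseteq5\sqrt{5n^2\cdot29n^2\Gamma}\;Z(t)\subseteq gZ(t)
\]
at every marked time. This covers the multiples of $T$, and it gives \eqref{Certified} for all intervals that were not deleted.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Law}]
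(I) We have $\bar S\ge3$ and $1\le\ln\bar S\le\bar S^{1/2}$, so $\bar S^{1/(2k)}\le X\le\bar S$. For $\Gamma=\bar\kappa+2X$ it follows that $\lceil\kappa/\Gamma\rceil=1$ and
\[
\Gamma^k\ln\Gamma\ge2^k\,\frac{\bar S}{\ln\bar S}\cdot\frac{\ln\bar S}{2k}\ge\bar S .
\]
Theorem~\ref{Upper} with $k_0=k$ gives the upper bound.

For the lower bounds, extend a second-order system to order $n$ by adding decoupled scalar modes with multiplier $e^{-\mu}$, each driven by a new component of $w$. This preserves $\mu$, adds $n-2$ to $\kappa$, and multiplies $S$ by at most $n/2$. It does not decrease $\gamma_k$. Indeed, sections of inescapable ellipsoids by the original plane are inescapable for the original system, and the new reachable set projects onto the old one.

Take the system of Theorem~\ref{Lower}(II) with $T=1/\delta=\bar\kappa-n+1\ge\bar\kappa/n$. Its extension has $\mu=1$ and $S=\kappa=\bar\kappa$, so $\bar\gamma_k^2\ge\bar\kappa/(6nk)$.

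Next put $\gamma^2=X/(600n)$. We must show $\bar\gamma_k\ge\gamma/2$, which is trivial if $\gamma<2$. Otherwise take the system of Theorem~\ref{Lower}(I). Since $33\gamma\le\bar S^{1/2}$, its extension has $\mu\ge1$, $\kappa\le n+\frac12$ and
\[
S\le5n\Big(\frac{168}{600n}\Big)^kX^k\,\frac{\ln\bar S}2\le\bar S .
\]
It belongs to the class, so $\bar\gamma_k\ge\gamma/2$.

(II) Apply Theorem~\ref{Upper} with $\Gamma=\gamma^2/c_n^2\ge\gamma$ and $k_0=\lceil\ln\bar S/\ln\gamma\rceil$. It shows that at most $c_n^2\bar\kappa/\gamma^2+k_0$ ellipsoids suffice. Conversely, let $\bar\gamma_k\le\gamma$. By (I), $k\ge\bar\kappa/(6n\gamma^2)$ and
\[
\bar S^{1/(2k)}\le X\le2400n\gamma^2\le\gamma^3,
\]
so $k\ge\ln\bar S/(6\ln\gamma)$. Together with $k\ge1$, this proves the claim.
\end{proof}

\end{document}
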